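# A One-Step Proof of the Outlier Removal Criterion for L1-Norm Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traonmilin, Ladjal and Almansa characterized the matrices of full column rank for which $L^1$-norm minimization removes all outliers with support in a given family. The criterion is a non-concentration property of the image of the matrix, and such equivalences are usually proved as two implications. In this note, we obtain the whole equivalence in one step, by minimizing over the value of each outlier separately. We then apply it to super-resolution with sinc interpolation and a full rank operator. A short chain of inequalities shows that $N>2M^2K\kappa^2$ images suffice to remove $K$ outliers, where $M$ is the super-resolution factor and $\kappa$ the $L^2$ condition number. This replaces the original restricted isometry argument, and the constant 2 cannot be lowered.

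**Keywords:** super-resolution, outliers, L1-norm, null space property

## 1 Introduction

### 1.1 Problem and Earlier Proofs

Super-resolution (SR) estimates one high resolution (HR) image from several low resolution (LR) views of a scene. Some observed pixels may carry arbitrarily large errors. Traonmilin, Ladjal and Almansa [1, Theorem 1] determined when an $L^1$-norm fit by a matrix $A$ of full column rank removes these errors exactly. Every nonzero vector of $\operatorname{Im}A$ must have less mass on each admissible outlier support than on its complement.

The sufficiency of such a condition goes back to Logan [2] and to Donoho and Stark [3], for band-limited signals. Candès and Tao [4] related error correction to sparse recovery, where the criterion is called the Null Space Property [5–7]. The work closest to our argument is that of Gribonval and Nielsen [6], who apply the triangle inequality term by term to the increase of the norm. The resulting lower bound is extended to general sparsity structures in [8, Lemma 3.1].

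The shortest proofs of the equivalence that we know are the direct one in [1] and the textbook one for sparse recovery [9, Theorem 4.4]. The latter is also used for families of supports in [10, Theorem 2] and in the 2026 survey [11, Theorem 1]. Both proofs have two parts: a specially built recovery problem gives necessity, and a chain of norm inequalities gives sufficiency. A longer route through subdifferentials is taken in [12].

For SR, the criterion is combined in [1] with a restricted isometry property (RIP) of the projector onto $(\operatorname{Im}A)^\perp$ and a recovery theorem from compressed sensing. This gives a sufficient number of images in terms of the $L^2$ conditioning of $A$.

### 1.2 Contributions

**Section 2** fixes the model. In **Section 3**, we prove Theorem 1 of [1] at full strength: for every matrix of full column rank, for every family of supports, and with uniqueness of the minimizer. The proof sums one identity about real numbers and has no separate converse. Its ingredients are classical and the earlier proofs were already short, so the gain is modest: two arguments become one computation.

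The saving is larger in **Section 4**. Under the assumptions on the SR operator used in [1] (full rank, rows of Euclidean norm at most 1, constants preserved), we remove the RIP from the bound on the number of images. The factor $14.9\,\kappa^4$ of [1] becomes $2\kappa^2$, and an example shows that the constant 2 is optimal. None of our proofs relies on a cited result.

## 2 Super-Resolution Model

### 2.1 Observation Operator

We keep the notation of [1]. An HR image $u$ of size $ML\times ML$ produces $N$ images of size $L\times L$ through

$$Au=(SQ_iu)_{i=1,\dots,N}, \tag{1}$$

where the $Q_i$ are known motions and $S$ sub-samples by a factor $M$. Section 4 needs two properties of $A$:

* **(H1)** Every row of $A$ has Euclidean norm at most 1.
* **(H2)** $A$ maps the HR image equal to 1 everywhere to LR images equal to 1 everywhere.

Both are used in [1, Section 4.1], the first in the form that any $J$ rows have operator norm at most $\sqrt J$.

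They hold for periodic sinc interpolation, whatever the motions. Indeed, with $D=ML$, a row of $A$ then has entries

$$a_j=D^{-2}\sum_{\xi}c_\xi\, e^{-2\pi \mathrm{i}\langle \xi,j\rangle/D},\qquad j,\xi\in(\mathbb Z/D\mathbb Z)^2 .$$

The $c_\xi$ are the phase factors of the sampling point (averaged at the Nyquist frequencies), so $c_0=1$ and $|c_\xi|\le1$. Orthogonality of the exponentials gives $\sum_j a_j^2=D^{-2}\sum_\xi|c_\xi|^2\le1$ and $\sum_j a_j=1$.

### 2.2 Variational Problem

Let $A:\mathbb R^m\to\mathbb R^p$ be linear. A *support* is a vector $T\in\{0,1\}^p$. Its complement is $T^c$, and $n.T$ denotes the entrywise product. Given data $Au_0+n.T$ with $n\in\mathbb R^p$ arbitrary, one estimates $u_0$ by minimizing

$$f(u)=\|Au-(Au_0+n.T)\|_1 . \tag{2}$$

As in [1], $A$ always has full column rank. In Section 3 it is otherwise arbitrary.

## 3 Forgiving Matrices

### 3.1 Definitions

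The following two notions come from [1]. Here $\mathcal T$ is any family of supports.

**Definition 1. Forgiving Matrix.** *$A$ is $\mathcal T$-forgiving if $u_0$ is the only minimizer of (2), for every choice of $T\in\mathcal T$, $n\in\mathbb R^p$ and $u_0\in\mathbb R^m$.*

**Definition 2. Non-Concentration Property (NCP).** *A subspace $V\subset\mathbb R^p$ has the $\mathcal T$-NCP if $\|v.T\|_1<\|v.T^c\|_1$ whenever $v\in V\setminus\{0\}$ and $T\in\mathcal T$.*

### 3.2 Characterization of Forgiveness in One Step

**Theorem 1** ([1]). *A matrix $A$ of full column rank is $\mathcal T$-forgiving if and only if $\operatorname{Im}A$ has the $\mathcal T$-NCP.*

*Proof.* As $u$ runs over the vectors other than $u_0$, $v=A(u-u_0)$ runs over $\operatorname{Im}A\setminus\{0\}$. The contribution of coordinate $i$ to $f(u)-f(u_0)$ is $|v_i|$ if $T_i=0$. If $T_i=1$, it is $|v_i-n_i|-|n_i|\ge-|v_i|$, with equality at $n_i=v_i$. Summing gives

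$$\min_{n\in\mathbb R^p}\big(f(u)-f(u_0)\big)=\|v.T^c\|_1-\|v.T\|_1 . \tag{3}$$

Forgiveness says that the left side is always positive, and the NCP says that the right side is. $\square$

The minimum in (3) is attained, so strict inequalities, and hence uniqueness, need no further care. The triangle inequality and the extremal noise $v.T$ both occur in the earlier proofs, one in each implication. Here the second is just the equality case of the first. We therefore need neither the test problem with $u=2u_0$ of [1], nor the competitor $-v.T^c$ of [9], nor a reduction to sparse recovery.

*Remark 1.* The same computation proves the Null Space Property characterization [6, 9]. The solutions of $Bx=B(n.T)$ other than $n.T$ are the vectors $n.T-v$ with $v\in\ker B\setminus\{0\}$. The minimum over $n$ of $\|n.T-v\|_1-\|n.T\|_1$ is the right side of (3). Hence every $n.T$ with $T\in\mathcal T$ is the unique solution of least $L^1$-norm exactly when $\ker B$ has the $\mathcal T$-NCP.

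*Remark 2.* The rank assumption loses nothing. If $A$ has a nonzero kernel, then $f$ is constant along it and never has a unique minimizer.

## 4 Application to Super-Resolution

### 4.1 K-Forgiveness without the RIP

We call $A$ *$K$-forgiving* if it is forgiving for the family of supports with at most $K$ nonzero entries, where $K\ge1$. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme singular values of $A$, and let $\kappa=\sigma_{\max}/\sigma_{\min}$. The RIP argument of [1, Eq. (23)] gives the sufficient condition

$$N>C_1^{-1}M^2K\kappa^4,\qquad C_1^{-1}\approx14.9 . \tag{4}$$

We instead bound each entry of $v\in\operatorname{Im}A$ by a fraction of $\|v\|_1$. This is the method of Logan and of Donoho and Stark [2, 3]. Related conditions for regression, expressed through the projector onto $\operatorname{Im}A$, are studied in [12, Section 2.4].

**Proposition 1.** *Let the SR operator (1) have full column rank and satisfy (H1) and (H2). Then $A$ is $K$-forgiving as soon as*

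$$N>2M^2K\kappa^2 . \tag{5}$$

*Proof.* Testing $A$ on a constant image gives $\sigma_{\max}^2\ge NL^2/(ML)^2$ by (H2). Thus $\sigma_{\min}^2\ge N/(M^2\kappa^2)>2K$. Let $v=Au\ne0$. By (H1) and the Cauchy–Schwarz inequality, $\|v\|_\infty\le\|u\|_2$, so

$$2K\|v\|_\infty^2<\sigma_{\min}^2\|u\|_2^2\le\|v\|_2^2\le\|v\|_\infty\|v\|_1 . \tag{6}$$

If $T$ has at most $K$ nonzero entries, it follows that $\|v.T\|_1\le K\|v\|_\infty<\frac12\|v\|_1$. This is the NCP, and Theorem 1 applies. $\square$

Since $\kappa\ge1$, condition (4) implies (5). Proposition 1 therefore contains the RIP bound of [1].

### 4.2 A Configuration Attaining the Bound

We use the two-dimensional version of the median example in [1, Section 4.1].

**Proposition 2.** *For all integers $M,L,K\ge1$, there is an SR operator of full column rank, satisfying (H1) and (H2), with $\kappa=1$ and $N=2M^2K$, that is not $K$-forgiving.*

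*Proof.* Use each of the $M^2$ integer translations in $\{0,\dots,M-1\}^2$ exactly $2K$ times. Every row of $A$ reads a single HR pixel, which gives (H1) and (H2). Every HR pixel is read $2K$ times, so $A^{\top}A=2K\,I$ and $\kappa=1$.

Let $u$ equal 1 at one pixel and 0 elsewhere. Then $v=Au$ has $2K$ entries equal to 1 and all others zero. A support $T$ made of $K$ of these entries satisfies $\|v.T\|_1=\|v.T^c\|_1$. By Theorem 1, $A$ is not $K$-forgiving. $\square$

Thus the constant 2 in (5) cannot be lowered, and the inequality must be strict. We do not claim that (5) is necessary for every operator.

## 5 Conclusion

For a matrix of full column rank, forgiveness and non-concentration express the positivity of the two sides of a single identity, obtained by choosing the worst outlier in each coordinate. For full rank SR operators satisfying (H1) and (H2), non-concentration follows from comparing the $L^1$, $L^2$ and $L^\infty$ norms once $N>2M^2K\kappa^2$. Together, these two short computations recover the characterization of [1] and strengthen its RIP bound, without any theorem from sparse recovery.
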